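\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Good Codes for Positive Gel'fand--Pinsker and Dirty Paper Channels Are Asymptotically Binning Codes, with Applications to State Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the structure of capacity-achieving codes when the channel state is known noncausally at the encoder, and what these codes reveal about the state over a broadcast channel. For finite channels with positive transition probabilities and no duplicate inputs, we show that every such code is a binning code, up to $o(n)$ symbols and $o(n)$ nats. A mean-square analogue holds for the scalar dirty paper channel. We deduce single-letter bounds on the leakage when one receiver is served at capacity, which are tight under ordering assumptions. For the two-user scalar Gaussian broadcast channel with private messages, unequal noise variances and any state covariance, we determine both leakages when the rates lie on the boundary allowed by the input--state correlation. For independent nondegenerate states, it follows that no Pareto-optimal point of the region stated by Dikshtein and Shamai is achievable if it gives the weaker receiver a positive rate.
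\end{abstract}

\section{Introduction}

This paper concerns a broadcast channel (BC) governed by an i.i.d.\ state sequence, which the transmitter knows in advance and would like to hide from the receivers. To find how much an optimal code must leak, we first determine what such a code looks like.

Gel'fand and Pinsker (GP) \cite{GP} showed that the point-to-point capacity with noncausal state information is $\max\,[I(U;Y)-I(U;S)]$. Their scheme uses about $e^{nI(U;Y)}$ auxiliary codewords, divided into bins of size about $e^{nI(U;S)}$. Costa \cite{Costa} found that for the Gaussian channel the choice $U=X+\alpha S$ removes the rate loss caused by additive interference. Steinberg and Shamai \cite{SS} extended these schemes to the BC. In the GP converse, however, $U$ is assembled from the message, the past outputs and the future states. It is not a codeword, and the receiver does not know it. The converse therefore leaves open whether a capacity-achieving code can work in some other way.

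Merhav and Shamai \cite{MS} introduced state masking and found the point-to-point trade-off between the rate and the leakage $I(S^n;Y^n)/n$. Koyluoglu et al.\ \cite{KSV} studied amplifying the state at one receiver while masking it from another, and Le Treust and Bloch \cite{LB} treated causal encoders. Dikshtein and Shamai \cite{DS} posed the masking problem for the BC. They stated inner and outer bounds, and a rate--leakage region for the scalar Gaussian BC, later extended to vector channels in \cite{DSS}. The difficulty specific to broadcasting is that each receiver overhears a code designed for the other. What it learns depends on the $n$-letter law of that code, and not only on its single-letter statistics.

Much is known about good codes for channels without state. Shamai and Verd\'u \cite{SV} described their empirical distributions. Peleg et al.\ \cite{PSS} found their behavior at other noise levels of a Gaussian channel, and Bustin et al.\ \cite{BSPS} did so for Gaussian broadcast and wiretap codes. Schieler and Cuff \cite{SC} related good rate-distortion codes to the memoryless backward channel. Polyanskiy and Wu \cite{PW} used transportation inequalities to replace a noisy codeword by Gaussian noise, a method on which we rely. These results describe the codewords that a code explicitly has. Here the auxiliary codebook must first be extracted from an arbitrary encoder.

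In this work, we carry out this extraction for every finite GP channel with positive transition probabilities and no duplicate inputs (Theorem~\ref{th:dm}), and for the scalar dirty paper channel (Theorem~\ref{th:dpc}). We then bound the leakage over a discrete BC when one receiver is served at capacity (Theorem~\ref{th:leak}). For the Gaussian BC we find the leakage exactly at the rate pairs considered in \cite{DS}, for states of any strength (Theorem~\ref{th:bc}). The formula contains a term missing from \cite{DS}, so the achievability claims of \cite{DS,DSS} do not hold as stated. We do not determine the trade-off at lower rates.

\section{Notations and Problem Formulation}

Logarithms are natural. We write $d_H$ for Hamming distance, and $Q$ for an independent index uniform on $\{1,\dots,n\}$. Conditional divergences are averaged over the conditioning variable. A parameter tends to its limit \emph{slowly} if it does so slowly enough with $n$ that the $o(\cdot)$ estimates proved for each fixed value remain valid.

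A discrete memoryless BC with state has finite alphabets, i.i.d.\ states $S_i\sim P_S$, and a transition law $P_{Y_1Y_2|XS}$. The encoder may be stochastic. It maps $S^n$ and uniform messages $M_1,M_2$, independent of each other and of $S^n$, to an input $X^n$ with $\E\phi(X_Q)\le\Gamma$. Here $\phi$ is a cost function and $\Gamma>\min\phi$. Receiver $k$ estimates $M_k$ from $Y_k^n$. A sequence of codes with $n\to\infty$ is \emph{reliable} if its average error probability vanishes.

\begin{definition}
A quadruple $(R_1,R_2,E_1,E_2)$ is achievable if some reliable sequence has asymptotic rates at least $R_1,R_2$ and satisfies $\limsup I(S^n;Y_k^n)/n\le E_k$ for $k=1,2$.
\end{definition}

When only receiver 2 is discussed, we write $M=M_2$ and $Y=Y_2$. Put $T=(X,S)$, and let $\cP$ be the simplex of pmfs on $\mathcal T=\mathcal X\times\mathcal S$. Replacing an auxiliary variable by the posterior that it induces on $T$ changes neither $I(U;Y)$ nor $I(U;S)$. We therefore let $U$ take values in $\cP$, with $T\sim u$ given $U=u$. An auxiliary variable is then specified by its law $\nu$ on $\cP$. It is \emph{admissible} if $S\sim P_S$ and $\E\phi(X)\le\Gamma$. The capacity to receiver 2 is \cite{GP,EK}
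\begin{equation}\label{eq:C}
C=\max_{\nu\text{ admissible}}\ \big[I_\nu(U;Y)-I_\nu(U;S)\big].
\end{equation}
The admissible set is weakly compact and the objective is continuous. We call the maximizers \emph{optimal}.

\begin{definition}
A reliable sequence of codes is \emph{good} if the rate of $M$ tends to $C$.
\end{definition}

We use two assumptions.
\begin{itemize}
\item[(A)] All $P_{Y|XS}(y|x,s)$ are positive, and for each $s$ different inputs give different pmfs $P_{Y|XS}(\cdot|x,s)$.
\item[(B)] For each $s$, the channel $P_{Y_2|XS}(\cdot|\cdot,s)$ is a stochastically degraded version of $P_{Y_1|XS}(\cdot|\cdot,s)$.
\end{itemize}

\section{Main Results}

We begin with the structure theorem. It assumes nothing about how the code was built, and the optimal auxiliary variable need not be unique.

\begin{theorem}\label{th:dm}
Assume (A). For every good sequence of codes there are a finitely valued $U^n\in\cP^n$ and a sequence $\bar T^n\in\mathcal T^n$, both generated at the encoder, with the following properties. Let $\nu$ denote the law of $U_Q$, which depends on $n$.
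\begin{enumerate}
\item[(a)] Every weak limit point of $\nu$ is optimal in \eqref{eq:C}.
\item[(b)] Given $(M,U^n)$, the letters $\bar T_i$ are independent with laws $U_i$, and $\E d_H(T^n,\bar T^n)=o(n)$.
\item[(c)] $H(U^n)=nI_\nu(U;Y)+o(n)$ and $H(U^n|M)=nI_\nu(U;S)+o(n)$.
\item[(d)] Each of $H(U^n|M,S^n)$, $H(X^n|M,S^n)$, $H(U^n|Y^n)$ and $H(M|U^n)$ is $o(n)$.
\end{enumerate}
\end{theorem}

These are the features of the GP scheme. By (d), up to $o(n)$ nats, the message and the state select a codeword, the receiver identifies it, and the codeword identifies the message. By (c), the codebook and the bins have the GP sizes, measured in entropy. By (a) and (b), the input and the state look like the output of an optimal memoryless test channel driven by that codeword.

Next we apply the theorem to masking. In what follows, $(U,W)$ ranges over pairs in which $U$ is optimal and
\begin{equation}\label{eq:markov}
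W\to U\to(X,S)\to(Y_1,Y_2)
\end{equation}
is a Markov chain. Put $L_k=I(X,S;Y_k)-C$.

\begin{theorem}\label{th:leak}
Assume (A).
\begin{enumerate}
\item[(a)] If $(R_1,C,E_1,E_2)$ is achievable, then $R_1=0$ and, for some $(U,W)$,
\begin{equation}\label{eq:outer}
E_1\ge L_1-I(W;Y_1)+I(W;Y_2),\qquad E_2\ge L_2 .
\end{equation}
\item[(b)] Under (B), $(0,C,E_1,E_2)$ is achievable if, for some $(U,W)$,
\begin{equation}\label{eq:inner}
E_1\ge L_1-I(W;Y_1)+\max\{I(W;Y_2),I(W;S)\},\qquad E_2\ge L_2 .
\end{equation}
\item[(c)] Under (B), the two bounds coincide if, for each optimal $U$, the channels with input $U$ satisfy one of the following: $Y_2$ is less noisy than $S$; $Y_2$ is less noisy than $Y_1$; or $Y_1$ is less noisy than $Y_2$. In particular, they coincide if revealing the state to receiver 2 does not increase its capacity.
\end{enumerate}
\end{theorem}

The proofs are outlined in Section~\ref{sec:outline} and given in full in Appendices~\ref{app:dm} and~\ref{app:leak}.

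As an example, let $Y_k=X\oplus S_k\oplus Z_k$ be binary, with no cost constraint. Let $Z_k$ be Bernoulli$(p_k)$ with $0<p_1<p_2<1/2$, and let $q=\Pr\{S_1\ne S_2\}>0$. The choice $V=X\oplus S_2$ attains the capacity with a known state. For any optimal $U$ we thus have equality in
\begin{equation}\label{eq:known}
I(U;Y_2)-I(U;S)=I(U;Y_2|S)-I(U;S|Y_2)\le I(X;Y_2|S).
\end{equation}
Hence $V$ is uniform, independent of $S$, and a function of $(U,S)$, and $(U,Y_2)$ is independent of $S$. The channel matrix from $V$ to $Y_2$ is invertible, so $(U,V)$ is independent of $S$, and $U$ is equivalent to $V$. By Theorem~\ref{th:leak}, the least leakage to receiver 1 at $R_2=C$ is
\[
\min\{h_b(p_2),\,h_b(p_1*q)\}-h_b(p_1)>0,
\]
where $h_b$ is binary entropy and $*$ is binary convolution. The inner bound of \cite[Prop.~1]{DS} would give $I(S;Y_1)=0$. Its proof treats the channel from the state and the decoded auxiliaries to $Y_1$ as memoryless. This fails when the other receiver's codebook is too small to imitate memoryless noise.

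\section{Proofs Outline}\label{sec:outline}

\subsection{Structure of Good Codes}
Fix a position $i$. Give an observer the message and, at each other position $j$, either $Y_j$ (with probability $t$) or $T_j$. Let $\pi_i(t)$ be the resulting posterior of $T_i$. Tightness of the GP converse and strong data processing show that $\pi_i(t)$ is essentially constant for $0<t<1$. This common value is the codeword letter. Taking $t$ near $1$ shows that the receiver essentially knows it, and taking $t$ near $0$ shows that the encoder does.

We then alternate between sending $T^n$ through the channel and redrawing it from its posterior. This Gibbs sampler preserves the law of the code and nearly preserves the codeword. It also follows a letterwise chain that mixes geometrically, which gives memorylessness. Finally, we compress the codeword to the GP entropy.

Interpolating between observations in a random order is familiar from area theorems \cite{MMRU}. Revealing a few coordinates to remove correlations is the pinning idea of Montanari \cite{Mon}. Austin \cite{Austin} gives general conditions under which a law is close in transportation distance to a mixture of product laws.

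\subsection{Leakage Bounds}
Since the encoder is essentially deterministic, the problem reduces to bounding $H(Y_1^n)-H(Y_2^n)$. Telescoping expresses this difference through a variable $W$. Applied directly to the code, it does not place $W$ in the chain \eqref{eq:markov}. We apply it to $\bar T^n$ instead, for which \eqref{eq:markov} holds exactly. The inner bound uses a two-layer GP code with cloud centers drawn according to $W$.

\section{State-Dependent Gaussian BC}

In this section $A^n\approx B^n$ means $\E\|A^n-B^n\|^2=o(n)$. We use two known facts.
\begin{itemize}
\item[(T)] \emph{Talagrand's inequality} \cite{Tal}. Suppose that the law of $A^n$ given $B$ has divergence $o(n)$ from an i.i.d.\ Gaussian law with fixed covariance. Then $A^n\approx G^n$ for some $G^n$ that has this law and is independent of $B$.
\item[(W)] \emph{Continuity of entropy} \cite[Cor.~4]{PW}. Suppose that $A^n\approx B^n$, that both have second moment $O(n)$, and that each is the sum of a random vector and independent white Gaussian noise of fixed positive variance. Then $h(A^n)-h(B^n)=o(n)$. By Cauchy--Schwarz, this also holds conditionally on any variable jointly with which the signals are independent of their noises.
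\end{itemize}

First consider the dirty paper channel $Y=X+b^{\mathsf T}S+Z$, where $S$ is a standard Gaussian vector and $Z\sim\cN(0,N)$. Let $P,N>0$, $\alpha=P/(P+N)$ and $C=\frac12\log(1+P/N)$. In the \emph{reference model}, $X\sim\cN(0,P)$ is independent of $S$, and $U=X+\alpha b^{\mathsf T}S$. Single-letter quantities refer to this model.

\begin{theorem}\label{th:dpc}
Let $M$ be independent of $S^n$, and suppose that
\[
\E\|X^n\|^2\le nP+o(n),\qquad H(M)\le nC+o(n),\qquad I(M;Y^n)\ge nC-o(n).
\]
Then $h(Y^n)=nh(Y)+o(n)$, and the encoder can generate $U^n,\bar X^n,\bar S^n$ such that:
\begin{enumerate}
\item[(a)] Given $(M,U^n)$, the pair $(\bar X^n,\bar S^n)$ is the output of the memoryless reference channel $P_{XS|U}$, and $(\bar X^n,\bar S^n)\approx(X^n,S^n)$.
\item[(b)] $U^n\approx\E[U^n|M,Y^n]$.
\item[(c)] For every $s\ge0$ and independent standard Gaussian $\tilde Z^n$,
\[
\tfrac1nI(U^n;\sqrt s\,U^n+\tilde Z^n)\to\min\big\{\tfrac12\log(1+s\Var U),\ I(U;Y)\big\}.
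\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dpc}. We now turn to the BC
\[
Y_k=X+S_k+Z_k,\qquad Z_k\sim\cN(0,N_k),\qquad 0<N_1<N_2,
\]
with $\E\|X^n\|^2\le nP$ and $S=(S_1,S_2)\sim\cN(0,K)$, where $K$ is arbitrary. A code sequence has \emph{correlation} $\beta\in\mathbb R^2$ if $\E[X_QS_Q]\to K\beta$. Every sequence has a subsequence with some correlation. Put $P'=P-\beta^{\mathsf T}K\beta$. For $\gamma\in[0,1]$ put $P_1=\gamma P'$, $P_2=P'-P_1$, and
\begin{equation}\label{eq:rates}
r_1=\frac12\log\Big(1+\frac{P_1}{N_1}\Big),\qquad r_2=\frac12\log\Big(1+\frac{P_2}{P_1+N_2}\Big).
\end{equation}
The reference model is now that of \cite{DS}:
\[
X=X_1'+X_2'+\beta^{\mathsf T}S,\qquad S_k'=S_k+\beta^{\mathsf T}S,\qquad \alpha_k=\frac{P_2}{P'+N_k},\qquad V=X_2'+\alpha_2S_2',
\]
where $X_k'\sim\cN(0,P_k)$ and $X_1',X_2',S$ are independent.

\begin{theorem}\label{th:bc}
Let $P'>0$ and $0\le\gamma<1$. Reliable sequences with correlation $\beta$ and rates tending to $(r_1,r_2)$ exist, and every such sequence satisfies
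\begin{align}
\tfrac1nI(S^n;Y_1^n)&\to I(S;Y_1)+\min\{\Delta,\ I(V;S|Y_1)\},\label{eq:E1}\\
\tfrac1nI(S^n;Y_2^n)&\to I(S;Y_2).\label{eq:E2}
\end{align}
Here
\begin{gather}
I(S;Y_k)=\frac12\log\Big(1+\frac{\Var S_k'}{P'+N_k}\Big),\qquad
\Delta=\frac12\log\Big(1+\frac{P'}{N_1}\Big)-r_1-r_2>0,\nonumber\\
I(V;S|Y_1)=\frac12\log\Big(1+\frac{\Var(\alpha_2S_2'-\alpha_1S_1'\mid Y_1)}{\alpha_1(P_1+N_1)}\Big).\label{eq:explicit}
\end{gather}
\end{theorem}

The second term of the minimum is the smaller one when $I(V;Y_1)>I(V;Y_2)$, that is, when receiver 1 has the better channel from the other user's codeword. For instance, let $P=N_2=10$, $N_1=1$, $K=I$, $\beta=0$ and $\gamma=0$. The leakage to receiver 1 is then $0.416$ nats, whereas $I(S;Y_1)=0.044$ nats.

\begin{IEEEproof}
We start with the converse part. Only the marginal channels matter, so take $Z_2=Z_1+Z'$ with $Z'$ independent. Let $X'^n=X^n-\beta^{\mathsf T}S^n$, so that $\E\|X'^n\|^2\le nP'+o(n)$. Write $F=(M_2,S^n)$ and, with independent standard Gaussian $\tilde Z^n$,
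\[
e(N)=\frac1{2\pi e}\exp\Big(\frac2nh(X'^n+\sqrt N\tilde Z^n\mid F)\Big).
\]
As in Bergmans' converse \cite{Berg}, a reliable sequence with limiting rates $R_1,R_2$ satisfies
\begin{equation}\label{eq:berg}
R_1\le\frac12\log\frac{e(N_1)}{N_1}+o(1),\qquad
R_2\le\frac12\log\frac{P'+N_2}{e(N_2)}+o(1),\qquad
e(N_2)\ge e(N_1)+N_2-N_1 .
\end{equation}
The first two bounds follow from Fano's inequality and $h(Y_2^n|S^n)\le nh(Y_2|S)+o(n)$. The third is the conditional entropy power inequality (EPI). At the rates \eqref{eq:rates} all of them are tight, so
\begin{equation}\label{eq:tight}
e(N_k)=P_1+N_k+o(1),\qquad h(Y_2^n|S^n)=nh(Y_2|S)+o(n).
\end{equation}
Given $S^n$, receiver 1 can also decode $M_2$. Hence
\begin{equation}\label{eq:hY1S}
h(Y_1^n|S^n)=h(Y_1^n|F)+nr_2+o(n)=n[h(Y_1|S)-\Delta]+o(n).
\end{equation}

It remains to find $h(Y_k^n)$. We first replace the layer of user 1 by noise, conditioning on a weak observation as in \cite{ELS}. The function $e$ is concave, because it is a geometric mean of entropy powers, each concave by Costa's inequality \cite{CostaEPI}. So \eqref{eq:tight} gives $e(N)\le P_1+N+o(1)$ for each fixed $N\ge N_2$. Put $O^n=X'^n+\sqrt N\tilde Z^n$ and $\hat X^n=\E[X'^n|O^n,F]$. The I-MMSE relation \cite{GSV} and the monotonicity of the MMSE give
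\[
\frac{\E\|X'^n-\hat X^n\|^2}{2N}\le I(X'^n;O^n|F)\le\frac{nP_1}{2N}+o(n).
\]
Let $N\to\infty$ slowly. Then $\E\|X'^n-\hat X^n\|^2\le nP_1+o(n)$ and $I(X'^n;O^n|F)=o(n)$. The latter implies
\[
h(X'^n-\hat X^n+Z_1^n\mid O^n,F)\ge\frac n2\log2\pi e(P_1+N_1)-o(n).
\]
It follows that $\E\|X'^n-\hat X^n\|^2=nP_1+o(n)$, and so $\E\|\hat X^n\|^2\le nP_2+o(n)$. It also follows that the conditional law of $X'^n-\hat X^n+Z_1^n$ has divergence $o(n)$ from $\cN(0,(P_1+N_1)I)$. By (T),
\[
Y_k^n\approx\hat Y_k^n:=\hat X^n+S_k'^n+\hat Z_k^n,
\]
where $\hat Z_k^n\sim\cN(0,(P_1+N_k)I)$ is independent of $(O^n,F)$.

By (W), $h(\hat Y_k^n)=h(Y_k^n)+o(n)$ and $I(M_2;\hat Y_2^n)=nr_2+o(n)$. After whitening $S$, Theorem~\ref{th:dpc} applies to the input $\hat X^n$, with power $P_2$, interference $S_2'$ and noise variance $P_1+N_2$. Its auxiliary variable is $V$. We obtain $h(Y_2^n)=nh(Y_2)+o(n)$, which with \eqref{eq:tight} proves \eqref{eq:E2}.

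Now replace $(\hat X^n,S^n)$ in $\hat Y_1^n$ by the approximation of Theorem~\ref{th:dpc}(a). The result is the output of the memoryless Gaussian channel $P_{Y_1|V}$ driven by the codeword. By (W) and Theorem~\ref{th:dpc}(c),
\[
\tfrac1nh(Y_1^n)\to h(Y_1|V)+\min\{I(V;Y_1),I(V;Y_2)\}.
\]
Subtracting \eqref{eq:hY1S} gives the leakage $I(S;Y_1)+\min\{\Delta,\ \Delta+I(V;Y_2)-I(V;Y_1)\}$. Since $I(V;S)=I(V;Y_2)-r_2$ and $I(V;Y_1|S)=r_2+\Delta$, the second entry of this minimum is $I(V;S|Y_1)$. This proves \eqref{eq:E1}. For \eqref{eq:explicit}, write
\[
V-\alpha_1Y_1=\big[X_2'-\alpha_1(X_1'+X_2'+Z_1)\big]+\alpha_2S_2'-\alpha_1S_1'.
\]
The bracket is independent of $(S,Y_1)$ and has variance $\alpha_1(P_1+N_1)$.

For the direct part, use the scheme of \cite{SS} for the input $X'$ and the interferences $S_k'$, with auxiliary variables $V$ and $U=X_1'+\frac{P_1}{P_1+N_1}(X_2'+S_1')$. By Costa's calculation, it achieves $I(V;Y_2)-I(V;S)=r_2$ and $I(U;Y_1)-I(U;V,S)=r_1$. Run it with $P'$ replaced by $(1-\delta)P'$. Its input is asymptotically uncorrelated with the state, since otherwise \eqref{eq:berg} would exclude its rates. So $X^n=X'^n+\beta^{\mathsf T}S^n$ has correlation $\beta$ and meets the power constraint for large $n$. Let $\delta\to0$ slowly.
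\end{IEEEproof}

The region stated in \cite[Thm.~2]{DS}, with larger leakages allowed, is the union over $\beta$ and $\gamma$ of the sets $\{R_k\le r_k,\ E_k\ge I(S;Y_k),\ k=1,2\}$. Call it $\mathcal R_{\rm DS}$.

\begin{corollary}
Let $S_1,S_2$ be independent with positive variances, and let $N_1<N_2$. No Pareto-optimal point of $\mathcal R_{\rm DS}$ with $R_2>0$ is achievable.
\end{corollary}

\begin{IEEEproof}
Suppose that a sequence achieves such a point. Pass to a subsequence on which the rates and $e(N_1)$ converge and the correlation is $\beta$. By \eqref{eq:berg}, the rates are at most \eqref{eq:rates} for some $\gamma$. Bounding $h(S^n|Y_k^n)$ through the linear estimator of the reference model gives $E_k\ge I(S;Y_k)$. By Pareto optimality all four bounds are equalities, so Theorem~\ref{th:bc} applies.

Pareto optimality also gives $\beta_2\le0$. Indeed, changing the sign of a positive $\beta_2$ preserves $P'$ and $\Var S_1'$ and lowers $\Var S_2'$. But \eqref{eq:explicit} vanishes only if $\alpha_1S_1'=\alpha_2S_2'$, which requires $\beta_2=\alpha_2/(\alpha_1-\alpha_2)>0$. Hence \eqref{eq:E1} exceeds $I(S;Y_1)=E_1$, a contradiction.
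\end{IEEEproof}

\section{Conclusions}
Under (A), and for the scalar dirty paper channel, the GP auxiliary variable appears as an approximate codeword in every capacity-achieving code. This determines the leakage over the Gaussian BC at the rates \eqref{eq:rates}, and over several classes of discrete BCs when the weaker receiver is served at capacity. The full Gaussian rate--leakage region for a general state covariance is not settled here. Neither is the gap between \eqref{eq:outer} and \eqref{eq:inner}, nor the extension of Theorem~\ref{th:dm} to channels with zero transition probabilities.

\appendices

\section{Proof of Theorem \ref{th:dm}}\label{app:dm}

We write $\av{\cdot}$ for $\frac1n\sum_i\E[\,\cdot\,]$, and use three known facts.
\begin{itemize}
\item[(F)] If two sequences over a fixed finite alphabet have expected Hamming distance $o(n)$, then each has entropy $o(n)$ given the other, by Fano's inequality. They can thus be exchanged in any entropy at a cost of $o(n)$.
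\item[(M)] A law $\mu$ on $\mathcal T^n$ and a product law $\mu'$ can be coupled with $\E d_H\le\sqrt{nD(\mu\|\mu')/2}$ \cite{Marton}.
\item[(R)] If $I=I(A;B)<\infty$, then $B$ can be written as a function of $(A,\Omega)$, with $\Omega$ independent of $A$ and $H(B|\Omega)\le I+\log(I+1)+O(1)$ \cite{LE}.
\end{itemize}

\paragraph{Single-letter estimates}
For $\pi\in\cP$ let
\[
f(\pi)=H_\pi(S)-H_\pi(Y),\qquad g(\pi)=H_\pi(T)-H_\pi(Y)=f(\pi)+H_\pi(X|S),
\]
and let $\bar f$ be the upper concave envelope of $f$. Put $\kappa=\sum_y\min_{\xi\in\mathcal T}P(y|\xi)>0$. The channel from $T$ to $Y$ is a degraded version of an erasure channel with erasure probability $\kappa$. So $I(V;Y)\le(1-\kappa)I(V;T)$ whenever $V\to T\to Y$. Equivalently, for a random $\pi'\in\cP$ with mean $\pi$,
\begin{equation}\label{eq:sdpi}
g(\pi)-\E g(\pi')\ge\kappa\,\E D(\pi'\|\pi).
\end{equation}

Let $m(\pi)=\max_{s,\,x\ne x'}\min\{\pi(x,s),\pi(x',s)\}$. Move mass $m(\pi)$ between the two maximizing pairs, in either direction with equal probability. This preserves the law of $S$ and, by (A), changes that of $Y$. Pinsker's inequality gives a constant $c>0$, depending only on the channel, such that
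\begin{equation}\label{eq:det}
\bar f(\pi)-f(\pi)\ge c\,m(\pi)^2 .
\end{equation}
Also, $H_\pi(X|S)\to0$ uniformly as $m(\pi)\to0$.

\paragraph{Finding the codeword}
Let $p_n$ be the law of $T_Q$, and put $a_n=C+f(p_n)$. Every law on $\cP$ with mean $p_n$ is admissible, so \eqref{eq:C} gives $\bar f(p_n)\le a_n$.

Draw independent uniform times $\tau_1,\dots,\tau_n\in[0,1]$. For each $i$ and $t$, define two posteriors of $T_i$. Both are conditioned on $M$, on the set $\{j\ne i:\tau_j<t\}$, and on $Y_j$ for $j$ in this set. For the remaining $j\ne i$, the posterior $\sigma_i(t)$ is conditioned on $S_j$, and the posterior $\pi_i(t)$ on $T_j$. In both cases the conditioning is independent of $Y_i$ given $T_i$. Revealing $Y_j$ in addition to $T_j$ changes nothing, so $\pi_i(t)$ is a reverse martingale in $t$.

Replace $S_j$, or $T_j$, by $Y_j$ one position at a time, in the order of the times. Telescoping the joint entropy and averaging over the times gives
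\begin{align}
\int_0^1\av{f(\sigma_i(t))}\,dt&=\tfrac1n\big[H(S^n|M)-H(Y^n|M)\big],\label{eq:tel1}\\
\int_0^1\av{g(\pi_i(t))}\,dt&=\tfrac1n\big[H(T^n|M)-H(Y^n|M)\big].\label{eq:tel2}
\end{align}
By Fano's inequality, the right side of \eqref{eq:tel1} is $a_n+[H_{p_n}(Y)-H(Y^n)/n]+o(1)$, and the bracket is nonnegative. On the other hand, $\av{\bar f(\sigma_i(t))}\le\bar f(p_n)\le a_n$. Therefore
\begin{equation}\label{eq:HY}
H(Y^n)=nH_{p_n}(Y)+o(n),\qquad H(Y^n|M)=n[H_{p_n}(Y)-C]+o(n),
\end{equation}
and $\int_0^1\av{(\bar f-f)(\sigma_i(t))}\,dt\to0$.

Define
\[
\rho_n(t)=\av{H_{\pi_i(t)}(X|S)},\qquad G_n(t)=\av{g(\pi_i(t))}-a_n .
\]
Both are nondecreasing in $t$, because $H_\pi(X|S)$ and $g$ are concave. Since $\pi_i(t)$ uses finer conditioning than $\sigma_i(t)$, \eqref{eq:det} gives $\int\rho_n\to0$. Since $\av{f(\pi_i(t))}\le a_n$, we have $G_n\le\rho_n$. By \eqref{eq:tel2} and \eqref{eq:HY}, $\int G_n=H(X^n|M,S^n)/n+o(1)$. Together these imply
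\begin{equation}\label{eq:detenc}
H(X^n|M,S^n)=o(n),\qquad\int_0^1|G_n(t)|\,dt\to0 .
\end{equation}
By monotonicity, $\rho_n(t)\to0$ and $G_n(t)\to0$ for each $t\in(0,1)$.

Let $\epsilon\to0$ slowly, and set $A_i=\pi_i(1-\epsilon)$ and $B_i=\pi_i(\epsilon)$. By \eqref{eq:sdpi}, $\kappa\av{D(B_i\|A_i)}\le G_n(1-\epsilon)-G_n(\epsilon)\to0$. Pinsker's inequality gives
\begin{equation}\label{eq:AB}
\av{\|A_i-B_i\|_1}\to0 .
\end{equation}
The law $\nu'$ of $A_Q$ has mean $p_n$, so it is admissible. Moreover,
\begin{equation}\label{eq:opt}
I_{\nu'}(U;Y)-I_{\nu'}(U;S)=\av{f(A_i)}-f(p_n)=C+G_n(1-\epsilon)-\rho_n(1-\epsilon)\to C .
\end{equation}

Call a position \emph{pinned} if $\tau_j<\epsilon$ or $\tau_j\ge1-\epsilon$. Let $J$ consist of $M$, these two sets of positions, and the pairs $(T_j,Y_j)$ at the pinned positions. Then $H(J|M)=o(n)$. Also, $A^n$ is a function of $(J,Y^n)$, and $B^n$ is a function of $(J,T^n)$.

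\paragraph{The posterior is nearly a product}
Define the Bayes kernel
\[
\Pi(\xi|u,y)=\frac{u(\xi)P(y|\xi)}{\sum_{\xi'}u(\xi')P(y|\xi')}.
\]
By positivity it is Lipschitz in $u$. We have $g(\pi)=H_\pi(T|Y)-H_\pi(Y|T)$, and the last term is linear in $\pi$. So \eqref{eq:tel2} gives
\[
\av{-\log\Pi(T_i|A_i,Y_i)}-\tfrac1nH(T^n|Y^n,M)=G_n(1-\epsilon)-\int_0^1G_n(t)\,dt\to0 .
\]
Since $H(J|M)=o(n)$, it follows that
\begin{equation}\label{eq:prod}
D\Big(P_{T^n|Y^nJ}\,\Big\|\,\prod_i\Pi(\cdot|A_i,Y_i)\Big)=o(n).
\end{equation}

\paragraph{Resampling}
Start with $(J,Y^{(0)})$ distributed as $(J,Y^n)$. Keeping $J$ fixed, draw $T^{(k+1)}$ from $P_{T^n|Y^nJ}$ given $Y^{(k)}$, and then $Y^{(k+1)}$ from $P_{Y^n|T^nJ}$ given $T^{(k+1)}$. The second step applies the channel independently at the unpinned positions. Every adjacent pair in this chain, together with $J$, has the law of $(T^n,Y^n,J)$.

Let $A^{(k)}$ be the value of $A^n$ computed from $(J,Y^{(k)})$. By \eqref{eq:AB}, both $A^{(k)}$ and $A^{(k+1)}$ are close to the value of $B^n$ computed from $(J,T^{(k+1)})$. So, for each fixed $k$,
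\begin{equation}\label{eq:stay}
\av{\|A_i^{(k)}-A_i^{(0)}\|_1}\to0 .
\end{equation}

Define a second chain, whose letters are independent given $(J,Y^{(0)})$. Draw $\tilde Y_i^{(0)}$ from the output law induced by $A_i^{(0)}$. Then draw $\tilde T_i^{(k+1)}$ from $\Pi(\cdot|A_i^{(0)},\tilde Y_i^{(k)})$, and $\tilde Y_i^{(k+1)}$ from $P(\cdot|\tilde T_i^{(k+1)})$. This chain is stationary, with $\tilde T_i^{(k)}\sim A_i^{(0)}$.

Couple the two chains one step at a time, conditionally on their joint past, and put $d_k=\E d_H(Y^{(k)},\tilde Y^{(k)})/n$. For the posterior step, (M) and \eqref{eq:prod} couple $T^{(k+1)}$ to a sample of $\prod_i\Pi(\cdot|A_i^{(k)},Y_i^{(k)})$ within expected distance $o(n)$. Couple that sample letter by letter to $\tilde T^{(k+1)}$. By \eqref{eq:stay} and the Lipschitz property,
\[
\tfrac1n\E d_H(T^{(k+1)},\tilde T^{(k+1)})\le d_k+o(1).
\]
For the channel step, at an unpinned position equal inputs can be given equal outputs. Different inputs can be given equal outputs with probability at least $\kappa$. Hence $d_{k+1}\le(1-\kappa)d_k+o(1)$, and $\limsup_nd_k\le(1-\kappa)^k$.

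Let $k\to\infty$ slowly, and identify $(J,T^{(k+1)},Y^{(k)})$ with the variables $(J,T^n,Y^n)$ of the code. Put $\tilde U^n=A^{(0)}$, $\tilde T^n=\tilde T^{(k+1)}$ and $\tilde Y^n=\tilde Y^{(k)}$. Given $(M,\tilde U^n)$, the pairs $(\tilde T_i,\tilde Y_i)$ are independent with laws $\tilde U_i(\xi)P(y|\xi)$. The sequence $\tilde U^n$ has the same law as $A^n$, and
\begin{equation}\label{eq:close}
\E d_H(T^n,\tilde T^n)=o(n),\qquad\E d_H(Y^n,\tilde Y^n)=o(n),\qquad\av{\|\tilde U_i-A_i\|_1}\to0 .
\end{equation}

\paragraph{Compressing the codeword}
Fix $\eta>0$ and a finite $\eta$-net of $\cP$. Let $q(v|u)$ be the channel from $\cP$ to the net that is proportional to $(2\eta-\|v-u\|_1)^+$. It is Lipschitz in $u$. Apply it letter by letter to $\tilde U^n$ and to $A^n$, with maximal couplings, to obtain $\tilde V^n$ and $V^n$. Then $\E d_H(\tilde V^n,V^n)=o(n)$. By the chain rule,
\[
I(\tilde U^n;\tilde V^n|M)\le I(\tilde U^n;\tilde Y^n|M)+H(\tilde V^n|\tilde Y^n,M)-H(\tilde V^n|\tilde U^n).
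\]
By (F), \eqref{eq:HY}, \eqref{eq:opt} and \eqref{eq:close}, the first term is
\begin{equation}\label{eq:IUY}
H(Y^n|M)-nH_{\nu'}(Y|U)+o(n)=nI_{\nu'}(U;S)+o(n).
\end{equation}
Since $A^n$ is a function of $(J,Y^n)$, (F) also gives
\[
H(\tilde V^n|\tilde Y^n,M)\le H(V^n|Y^n,J)+H(J|M)+o(n)=H(V^n|A^n)+o(n)=H(\tilde V^n|\tilde U^n)+o(n).
\]
Thus $I(\tilde U^n;\tilde V^n|M)\le nI_{\nu'}(U;S)+o(n)$.

For each message, apply (R) to $(\tilde U^n,\tilde V^n)$. Fix a value of $\Omega$ for which the conditional entropy is at most its mean and the output stays within the support of $q$. We obtain a function $U^n$ of $(M,\tilde U^n)$ with $\|U_i-\tilde U_i\|_1\le2\eta$ for all $i$, and
\begin{equation}\label{eq:bin}
H(U^n|M)\le nI_{\nu'}(U;S)+o(n).
\end{equation}
Let $\eta\to0$ slowly. Then $\nu$ and $\nu'$ have the same limit points, and their single-letter quantities differ by $o(1)$. So (a) follows from \eqref{eq:opt}. Given $(M,\tilde U^n)$, couple each $\tilde T_i$ maximally to a letter $\bar T_i\sim U_i$, independently over $i$. This proves (b).

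Now keep only the joint law of $(M,T^n,U^n,\bar T^n)$. The encoder can generate the last two variables from the first two. Send $T^n$ and $\bar T^n=(\bar X^n,\bar S^n)$ through the channel, with equal outputs wherever they agree, and call the outputs $Y^n$ and $\bar Y^n$. As in \eqref{eq:IUY}, (b), (F) and \eqref{eq:HY} give
\[
I(U^n;\bar Y^n|M)=nI_\nu(U;S)+o(n),\quad I(U^n;\bar S^n|M)=nI_\nu(U;S)+o(n),\quad I(U^n;\bar Y^n)=nI_\nu(U;Y)+o(n).
\]
The first two show that \eqref{eq:bin} is an equality. With (F), they also give $H(U^n|M,Y^n)=o(n)$ and $H(U^n|M,S^n)=o(n)$. By the third,
\[
nI_\nu(U;Y)-o(n)\le H(U^n)\le H(M)+H(U^n|M)\le nI_\nu(U;Y)+o(n).
\]
This proves (c) and $H(M|U^n)=o(n)$. Fano's inequality and \eqref{eq:detenc} complete (d).\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:leak}}\label{app:leak}

\paragraph{Outer bound}
Regard $M_1$ as encoder randomness. The sequence is good, so Theorem~\ref{th:dm} applies. By Fano's inequality, $nR_1\le H(X^n|M_2,S^n)+o(n)=o(n)$. Also $H(X^n|S^n)\le nC+o(n)$, so
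\begin{equation}\label{eq:lk}
I(S^n;Y_k^n)=I(T^n;Y_k^n)-I(X^n;Y_k^n|S^n)\ge H(Y_k^n)-nH_\nu(Y_k|T)-nC-o(n).
\end{equation}
By \eqref{eq:HY}, $H(Y_2^n)=nH_\nu(Y_2)+o(n)$. Let $\bar Y_1^n,\bar Y_2^n$ be the outputs produced by $\bar T^n$, and put $W=(Q,\bar Y_1^{Q-1},\bar Y_{2,Q+1}^n)$. By Theorem~\ref{th:dm}(b), the variables $W,U_Q,\bar T_Q,(\bar Y_{1,Q},\bar Y_{2,Q})$ satisfy \eqref{eq:markov}. By (F) and telescoping,
\[
H(Y_1^n)-H(Y_2^n)=n\big[H(\bar Y_{1,Q}|W)-H(\bar Y_{2,Q}|W)\big]+o(n).
\]
Substituting in \eqref{eq:lk} gives \eqref{eq:outer} up to $o(1)$.

To pass to the limit, replace $W$ by the posterior $W'=\E[U_Q|W]\in\cP$. This preserves \eqref{eq:markov} and the mutual informations. Take a weak limit of the laws of $(W',U_Q)$ on $\cP^2$. The relation $\E[U|W']=W'$ survives, so all the terms converge. The limiting $U$ is optimal by Theorem~\ref{th:dm}(a).

\paragraph{Inner bound}
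The achievable set is closed. By quantizing the posterior of $T$ given $W$, we may therefore take $W$ finite. For each $w$, Carath\'eodory's theorem replaces the law of $U$ given $w$ by a finitely supported law with the same means of $U$ and $f(U)$. So $U$ may be taken finite as well.

Use a two-layer GP code. The cloud layer uses $W$, with covering rate $I(W;S)+\delta$ and message rate
\[
R'=[I(W;Y_2)-I(W;S)-3\delta]^+.
\]
The satellite layer uses $U$, with covering rate $I(U;S|W)+\delta$ and message rate $R''=[C-R'-6\delta]^+$. Encoding succeeds by the covering lemma \cite{EK}. If $R''>0$, then
\[
R'+R''+I(U;S)+2\delta<I(U;Y_2),\qquad R''+I(U;S|W)+\delta<I(U;Y_2|W),
\]
so joint decoding succeeds by the packing lemma. If $R''=0$ and $R'>0$, the cloud alone is decodable. In every case the message rate is at least $C-6\delta$.

Fix codebooks for which decoding errors and atypical tuples have vanishing probability. Counting the clouds gives
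\[
H(Y_1^n)\le n\big[\max\{I(W;Y_2),I(W;S)\}+\delta+H(Y_1|W)\big]+o(n),\qquad H(Y_2^n)\le nH(Y_2)+o(n).
\]
By (B), the message can be decoded from $(Y_k^n,S^n)$ for both $k$. Hence
\[
H(Y_k^n|S^n)\ge I(M;Y_k^n|S^n)+H(Y_k^n|T^n)\ge n[C-6\delta+H(Y_k|T)]-o(n).
\]
Subtracting and letting $\delta\to0$ gives \eqref{eq:inner}. The cost per letter is at most $\Gamma+o(1)$. Appending $o(n)$ cheapest letters restores the constraint and changes the leakages by $o(n)$.

\paragraph{Tightness}
Fix an optimal $U$. The bounds agree for any $W$ with $I(W;Y_2)\ge I(W;S)$. In the first case of (c), every $W$ has this property. In the second case the right side of \eqref{eq:outer} is minimized by a constant $W$, and in the third by $W=U$. Both choices have the property. Finally, if revealing the state does not increase the capacity, then \eqref{eq:known} forces $I(U;S|Y_2)=0$, and so $I(W;Y_2)\ge I(W;S)$ for every $W$.\hfill$\blacksquare$

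\section{Proof of Theorem \ref{th:dpc}}\label{app:dpc}

Put $\Sigma=P+N$, $\sigma^2=\Sigma+\|b\|^2$, $Y_0^n=X^n+Z^n$ and $U_0^n=X^n+\alpha b^{\mathsf T}S^n$. Let $P^\circ$ be the i.i.d.\ reference law. Matrices act on sequences letter by letter.

\paragraph{The posterior of the state}
Since $h(Y_0^n|S^n,M)\ge h(Z^n)$ and $\E\|Y_0^n\|^2\le n\Sigma+o(n)$,
\begin{equation}\label{eq:div}
D(P_{S^nY^n|M}\|P^\circ_{S^nY^n})=D\big(P_{Y_0^n|S^nM}\,\|\,\cN(0,\Sigma I)\big)\le nC+o(n).
\end{equation}
The left side equals $I(M;Y^n)+D(P_{Y^n}\|P^\circ_{Y^n})+D(P_{S^n|Y^nM}\|P^\circ_{S^n|Y^n})$. Both of these divergences are therefore $o(n)$. By (T), the first gives $\E\|Y^n\|^2=n\sigma^2+o(n)$, and hence $h(Y^n)=nh(Y)+o(n)$. The second gives
\begin{equation}\label{eq:post}
S^n\approx bY^n/\sigma^2+\Xi^n,
\end{equation}
where $\Xi^n$ is i.i.d.\ $\cN(0,K_\Xi)$, $K_\Xi=I-bb^{\mathsf T}/\sigma^2$, and is independent of $(M,Y^n)$.

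\paragraph{Recovering the codeword}
Let $\psi=\nabla\log p(Y^n|M)=-\E[Z^n|Y^n,M]/N$, and let $\mathcal J=\E\|\psi\|^2$ be the conditional Fisher information. Apply \eqref{eq:div} with noise variance $N+t$. By data processing,
\[
h(Y^n+\sqrt t\,\tilde Z^n|M)\ge\frac n2\log\frac{2\pi e(\sigma^2+t)(N+t)}{\Sigma+t}-o(n).
\]
At $t=0$ this is an equality up to $o(n)$. By de Bruijn's identity and the monotonicity of Fisher information, the left side is at most $h(Y^n|M)+t\mathcal J/2$. Letting $n\to\infty$ and then $t\to0$ gives
\begin{equation}\label{eq:fisher}
\liminf\frac{\mathcal J}{n}\ge\frac1{\sigma^2}+\frac1N-\frac1\Sigma .
\end{equation}

Put $v^n=Y_0^n/\Sigma-Z^n/N=(U_0^n-\alpha Y^n)/N$. The power constraint gives $\E\|v^n\|^2\le n(1/N-1/\Sigma)+o(n)$. By \eqref{eq:post}, $\E[Y_0^n|Y^n,M]\approx\Sigma Y^n/\sigma^2$, so $\E[v^n|Y^n,M]\approx\psi+Y^n/\sigma^2$. Integration by parts gives $\E[\psi^{\mathsf T}Y^n]=-n$. Hence, by \eqref{eq:fisher},
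\[
\E\|\psi+Y^n/\sigma^2\|^2=\mathcal J-n/\sigma^2+o(n)\ge\E\|v^n\|^2-o(n).
\]
So the conditional mean of $v^n$ carries all but $o(n)$ of its energy. Therefore
\begin{equation}\label{eq:rec}
U_0^n\approx\E[U_0^n|Y^n,M].
\end{equation}

\paragraph{Resampling}
Keep $M$ fixed and start from a sample $(X^{(0)},S^{(0)})$ of the code. Form $Y^{(k)}$ from $(X^{(k)},S^{(k)})$ with fresh noise $Z^{(k)}$. Then draw $(X^{(k+1)},S^{(k+1)},\Xi^{(k)})$ from the law of $(X^n,S^n,\Xi^n)$ given $(M,Y^{(k)})$. Each pair $(X^{(k)},S^{(k)})$ has, jointly with $M$, the law of the code. Each $\Xi^{(k)}$ is independent of everything drawn earlier.

By \eqref{eq:rec}, $U_0^{(k)}\approx U_0^{(0)}=:U^n$ for each fixed $k$. Substituting $Y=U_0+(1-\alpha)b^{\mathsf T}S+Z$ in \eqref{eq:post} gives
\begin{equation}\label{eq:recur}
S^{(k+1)}\approx\Theta S^{(k)}+b(U^n+Z^{(k)})/\sigma^2+\Xi^{(k)},\qquad\Theta=(1-\alpha)bb^{\mathsf T}/\sigma^2,
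\end{equation}
where $\|\Theta\|<1$.

In the reference model, write $S=dU+G$, with $G\sim\cN(0,K_G)$ independent of $U$. There $U-\alpha Y$ is independent of $(S,Y)$, so $S-bY/\sigma^2$ is independent of $(U,Y)$. Taking conditional means and covariances given $U$ yields
\[
d=\Theta d+b/\sigma^2,\qquad K_G=\Theta K_G\Theta+Nbb^{\mathsf T}/\sigma^4+K_\Xi .
\]
Iterating \eqref{eq:recur} therefore gives
\[
S^{(k)}-dU^n\approx\Theta^k(S^{(0)}-dU^n)+G^{(k)},
\]
where $G^{(k)}$ is i.i.d.\ $\cN(0,K_G-\Theta^kK_G\Theta^k)$ and is independent of $(M,U^n)$. Add an independent Gaussian term with covariance $\Theta^kK_G\Theta^k$ to $G^{(k)}$, and call the sum $G^n$. Let $k\to\infty$ slowly, and identify $(X^{(k)},S^{(k)},Z^{(k)})$ with $(X^n,S^n,Z^n)$. Then
\[
\bar S^n=dU^n+G^n,\qquad\bar X^n=U^n-\alpha b^{\mathsf T}\bar S^n
\]
satisfy (a). All these variables were drawn before the noise $Z^n$, so the encoder can generate them. Part (b) follows from \eqref{eq:rec} and $U^n\approx U_0^n$.

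\paragraph{Other noise levels}
Let $\bar Y^n=\bar X^n+b^{\mathsf T}\bar S^n+Z^n\approx Y^n$. It is the output of the scalar Gaussian channel $P_{Y|U}$ with input $U^n$. After normalization, this is the channel in (c) with some $s=s_0>0$. Comparing second moments and using (W), we obtain
\[
\E\|U^n\|^2=n\Var U+o(n),\qquad I(U^n;\bar Y^n)=nI(U;Y)+o(n).
\]
For $s\le s_0$, part (c) now follows from the EPI and the Gaussian maximum entropy bound.

For $s>s_0$, put $O^n=\sqrt s\,U^n+\tilde Z^n$. Then
\[
I(U^n;\bar Y^n)\le I(U^n;O^n)\le I(U^n;\bar Y^n)+H(M|\bar Y^n)+h(O^n|\bar Y^n,M)-h(\tilde Z^n).
\]
By (W), $H(M|\bar Y^n)=H(M|Y^n)+o(n)=o(n)$. By (W) and (b), $h(O^n|\bar Y^n,M)=h(O^n|Y^n,M)+o(n)\le h(\tilde Z^n)+o(n)$. This proves (c).\hfill$\blacksquare$

\end{document}
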